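# Compression of Heterogeneous Data Cubes for Logistic Regression: The Storage Exponent of Well-Conditioned Range Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**—A logistic regression cube should return the model fitted to a queried region without reading the raw records. Storing one estimate and one information matrix per cell achieves this when the cells are large and follow a common model. We determine the storage needed when no model is assumed.

Consider a cube with a fixed number $D$ of ordered dimensions and $d$ bounded explanatory variables, compressed offline. A range query must return the maximum likelihood estimate of the range within distance $\varepsilon$ whenever the range is well conditioned. This means that the eigenvalues of its information matrix are at least $d^{-\kappa}$ times the number of records in and around the range, for a fixed $\kappa>1$. We prove that the optimal number of bits per base cell is

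$$\exp\Big((1+o(1))\sqrt{2D\,\ln d\,\ln(1/\varepsilon)}\Big)$$

as $d\to\infty$ with $d^{\omega(1)}\le 1/\varepsilon\le\exp(d^{o(1)})$. The upper bound does not depend on the number of records or cells, and it also bounds the query time. In the same regime, any deterministic scheme that compresses each cell in isolation needs at least $\varepsilon^{-1+o(1)}$ bits. We also treat any workload of fixed VC dimension $v$ whose queries are well conditioned relative to the whole cube. For such workloads, logistic regression reduces to ordinary `sum()` measures, with the same formula and $v$ in place of $D$.

**Index Terms**—data cubes, range queries, logistic regression, compression, aggregation, lower bounds

## I. INTRODUCTION

Online analytical processing (OLAP) is fast because measures such as `sum()` can be assembled from small precomputed pieces [9], [14]. Least squares regression has the same property, since its normal equations consist of $O(d^2)$ sums [4]. The likelihood equations of logistic regression have no such form.

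Xi, Lin, and Chen [19] asked whether logistic regression can nevertheless be supported in a data cube. They keep the maximum likelihood estimate (MLE) and the information matrix of each base cell, and aggregate by a matrix-weighted average. Their guarantee requires large cells that share one true model, and they give a test for recognizing when the cells differ. An analyst, however, usually explores a cube in order to find such differences.

**Example 1:** A hospital network records whether each discharged patient was readmitted, together with $d$ clinical variables. The records are arranged by day and by age. An analyst selects an interval of days and an interval of ages, inspects the fitted coefficients, and then moves the intervals. The effect of a variable may drift with time and reverse with age. Every answer should still agree with a fit to the selected raw records. ■

Existing methods for arbitrary data are expensive. For error $\varepsilon$, random sampling uses a number of records proportional to $\varepsilon^{-2}$. At the usual statistical accuracy $\varepsilon=N^{-1/2}$ for $N$ records, this saves nothing. Polynomial approximation of the loss [15] uses $\exp(O(\ln d\,\ln(1/\varepsilon)))$ sums when the linear predictors are bounded.

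This paper gives upper and lower bounds for the problem. Write $\varepsilon=d^{-\alpha}$ with $\alpha\ge1$. Throughout, the explanatory variables are bounded, and answers are required only for queries that are well conditioned in the sense of Definition 3. Nothing is assumed about how the data were generated.

1. For fixed $D$, all such range queries can be answered from $d^{\sqrt{2D\alpha}}(\alpha d)^{O(1)}$ bits per base cell, with the same bound on the query time (Theorem 4.2). The structure is built offline. At accuracy $N^{-1/2}$, the bound is $N^{o(1)}$ whenever $d=N^{o(1)}$.
2. For a workload of fixed VC dimension $v$, the MLE of every query that is well conditioned relative to the whole cube can be recovered from $d^{\sqrt{2v\alpha}}(\alpha d)^{O(1)}$ sums (Theorem 4.1). The quantities to be summed are chosen after inspecting the cube.
3. Both exponents are optimal, including the constant $\sqrt2$, when $\alpha\to\infty$ and $\alpha=d^{o(1)}$. For large fixed $\alpha$ and $d\to\infty$, they are optimal up to an additive constant independent of $\alpha$ (Theorems 5.1 and 5.2).
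4. A deterministic scheme that compresses each cell without seeing the others needs $d^{\alpha-8}$ bits, for fixed $\alpha\ge7$ and large $d$ (Theorem 5.3). Inspecting the cube first is what produces the square root in the exponent.

The scheme stores each derivative of the score function on its own set of anchor points. Higher derivatives are larger, but they tolerate sparser anchors. With roughly $d^k$ numbers, the $k$ levels of anchors multiply their accuracies and give error roughly $d^{-k^2/(2v)}$. The lower bound constructs a cube whose fitted models vary at exactly these $k$ scales.

Section II defines the storage models, and Section III collects the facts about logistic regression that we use. Section IV gives the scheme and Section V the lower bounds. Related work and conclusions follow in Sections VI and VII.

## II. CONCEPTS AND PROBLEM DEFINITION

### A. Data cubes

The **base cells** of a cube form a grid $\Gamma=\prod_{t=1}^D\{0,\dots,K_t-1\}$ of size $K=\prod_tK_t$. Each base cell holds a finite, possibly empty, multiset of records $(\mathbf x,y)$, where $\mathbf x\in[-1,1]^d$, $y\in\{0,1\}$ and $d\ge2$. For $Q\subseteq\Gamma$, let $N(Q)$ be the number of records in $Q$, and put $N=N(\Gamma)$.

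A **range** is a box $Q=\prod_t[a_t,b_t)$ of base cells. If the leaves of each concept hierarchy are listed in tree order, every cell obtained by roll-up is a range. With $\ell_t=b_t-a_t$, the **neighborhood** of the range is

$$Q^+=\Gamma\cap\prod_t[a_t-3\ell_t,\ b_t+3\ell_t).$$

A **workload** is any family of subsets of $\Gamma$. Its VC dimension is the largest size of a set of cells all of whose subsets arise as intersections with members of the family.

### B. Two forms of compression

The grid, the workload, $N$, $d$ and the accuracy parameters are known to the decoder. All other information about the data counts as storage.

**Definition 1:** A **range structure** with $S$ bits per cell encodes each cube as a string of $\lfloor SK\rfloor$ bits. A range query is answered from this string alone.

**Definition 2:** A **cell scheme** first computes a string, called the **dictionary**, from the whole cube. It then computes a summary of each base cell from the records of that cell and the dictionary. A query is answered from the dictionary and the summaries of its cells. The scheme is **isolated** if it has no dictionary.

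Strings are padded to a length that depends only on the known parameters. Schemes are deterministic unless stated otherwise. Storage is measured in bits. Time counts operations on real numbers, including rounding and exponentiation, and operations on addresses.

### C. Previous work on regression cubes

The schemes of [4] and [19] are isolated. In [19], cells with estimates $\hat\beta_i$ and information matrices $A_i$ are aggregated to $(\sum_i A_i)^{-1}\sum_i A_i\hat\beta_i$. Without a common model, the error of this formula need not vanish.

**Example 2:** Take a model with only an intercept, and two cells of equal size with success rates $0.5$ and $0.99$. The formula returns about $0.175$, while the MLE of the union is about $1.072$. Enlarging both cells changes neither number. ■

## III. LOGISTIC REGRESSION ANALYSIS

### A. Logistic regression model

Let $\mu(t)=1/(1+e^{-t})$. The negative log-likelihood of a set $Q$ of cells and its gradient are

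$$L_Q(\beta)=\sum_{(\mathbf x,y)\in Q}\big[\ln(1+e^{\beta^T\mathbf x})-y\beta^T\mathbf x\big],\qquad G_Q(\beta)=\sum_{(\mathbf x,y)\in Q}\big[\mu(\beta^T\mathbf x)-y\big]\mathbf x .$$

We call $G_Q$ the score and $A_Q=\nabla G_Q\succeq0$ the information matrix. An MLE $\hat\beta_Q$ is a zero of $G_Q$. Vectors carry the Euclidean norm, and multilinear maps carry the induced operator norm.

**Lemma 3.1:** (a) For all real $t$ and all $j\ge0$, $|\mu^{(j)}(t)|\le j!$.

(b) If $p$ is odd and $a=|\mu^{(p)}(0)|$, then $a\ge1/9$, and $|\mu^{(p)}(t)-\mu^{(p)}(0)|\le a/3$ for $|t|\le1/(p+1)$.

*Proof:* On the strip $|\operatorname{Im}z|\le1$ we have $\operatorname{Re}e^{-z}>0$, so $|\mu(z)|\le1$. Cauchy's estimate gives (a).

The partial fraction expansion of $\mu(t)=\frac12+\frac12\tanh\frac t2$ gives, for $j\ge1$,

$$\mu^{(j)}(t)=(-1)^jj!\sum_{\nu\in\mathbb Z,\ \nu\text{ odd}}(t-i\pi\nu)^{-j-1}.$$

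For $j=p$ and $t=0$, all terms are real and have the same sign. Hence $a=p!\sum_\nu|\pi\nu|^{-p-1}\ge2\,p!/\pi^{p+1}$. Over odd $p$, the last expression is smallest at $p=3$, where it exceeds $1/9$. The same expansion gives $|\mu^{(p+1)}(t)|\le(p+1)a/\pi$ for real $t$. Part (b) follows from the mean value theorem. ■

Fix a set $W$ of cells with $n=N(W)>0$, and write $g_Q=G_Q/n$ for $Q\subseteq W$. The derivative $\nabla^jg_Q$ is an array with $d^{j+1}$ entries. By Lemma 3.1(a), one record contributes at most $j!/n$ in absolute value to each entry. Therefore, for $Q,Q'\subseteq W$, all $\beta$ and all $j\ge0$,

$$\|\nabla^jg_Q(\beta)-\nabla^jg_{Q'}(\beta)\|\le j!\,d^{(j+1)/2}\,\frac{N(Q\triangle Q')}{n}.\tag{1}$$

Taking $Q'=\emptyset$ gives $\|\nabla^jg_Q\|\le j!\,d^{(j+1)/2}$. In particular, $0\preceq\nabla g_Q\preceq dI$.

### B. Proposed logistic regression cube

The MLE may fail to exist, or may be arbitrarily sensitive to the data. We require answers only for queries where neither happens.

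**Definition 3:** Let $0<\lambda\le1$. A set $Q\subseteq W$ is **$\lambda$-regular in $W$** if $N(Q)>0$, the MLE $\hat\beta_Q$ exists, and

$$A_Q(\hat\beta_Q)\succeq\lambda N(W)\,I.$$

A range structure is **$(\varepsilon,\lambda)$-accurate** if it returns a vector within $\varepsilon$ of $\hat\beta_Q$ for every range $Q$ that is $\lambda$-regular in $Q^+$. A cell scheme is $(\varepsilon,\lambda)$-accurate for a workload if it does so for every member that is $\lambda$-regular in $\Gamma$.

If all base cells have equal size, then $N(Q^+)\le7^DN(Q)$. The condition on a range is then a lower bound on its information per record, like condition (C3) of [19]. It concerns only the queried range. Individual base cells may be tiny or separable, and may follow unrelated models.

**Lemma 3.2:** Let $Q$ be $\lambda$-regular in $W$, and put $r_*=\lambda/(4d^{3/2})$. Then $\nabla g_Q\succeq(\lambda/2)I$ within distance $r_*$ of $\hat\beta_Q$. If $\|g_Q(z)\|<\lambda r_*/2$, then $\|z-\hat\beta_Q\|\le2\|g_Q(z)\|/\lambda$.

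*Proof:* The first claim follows from $\|\nabla^2g_Q\|\le2d^{3/2}$. For the second, write $z=\hat\beta_Q+ru$ with $\|u\|=1$ and $r\ge0$. Then

$$\|g_Q(z)\|\ge\int_0^ru^T\nabla g_Q(\hat\beta_Q+su)\,u\,ds\ge\frac\lambda2\min(r,r_*).$$

The hypothesis forces $r<r_*$, and the claim follows. ■

**Lemma 3.3:** For every $Q\subseteq W$ and $0<\delta\le1$, a deterministic procedure finds a point $z(Q,\delta)$ with $\|g_Q(z(Q,\delta))\|\le\delta$. It evaluates $g_Q$ at most $O(d/\delta^2)$ times, and each coordinate of the point takes $O(\log(d/\delta))$ bits.

*Proof:* The function $L_Q/n$ is nonnegative and is less than $1$ at the origin. Since $\nabla g_Q\preceq dI$, the step $\beta\leftarrow\beta-g_Q(\beta)/d$ lowers it by at least $\|g_Q(\beta)\|^2/(2d)$. Starting at the origin, we therefore reach $\|g_Q\|\le\delta/2$ within $8d/\delta^2$ steps, each of length at most $1$. Rounding each coordinate to the nearest multiple of $\delta/d^2$ changes $g_Q$ by at most $\delta/2$. ■

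We call $z(Q,\delta)$ an **anchor**. It exists even when $Q$ has no MLE.

## IV. COMPRESSION AND AGGREGATION FOR HETEROGENEOUS DATA

### A. Compression and aggregation scheme

Fix an integer $v\ge1$ and a constant $\kappa\ge0$. Let $\lambda=d^{-\kappa}$ and $\varepsilon=d^{-\alpha}$ with $\alpha\ge1$. Let $k$ be the least positive integer with

$$d^{k(k+1)/(2v)}\ge\frac{12\sqrt d}{\lambda\varepsilon}.\tag{2}$$

By minimality, $(k-1)^2\le2v(\alpha+\kappa+5)$, so

$$k\le\sqrt{2v\alpha}+\sqrt{2v(\kappa+5)}+1.\tag{3}$$

Define the tolerances

$$\delta_j=\frac{\lambda^2}{10k\,d^{3/2}}\,d^{-(k-j)/v}\quad(0\le j<k),\qquad\eta=\frac{\lambda\varepsilon}{6k}.\tag{4}$$

The scheme has three steps.

- **Compression.** For each $j<k$, choose enough anchors that every query has one at which its normalized score is at most $\delta_j$. Store the $j$th derivative of each cell's score at these anchors.
- **Aggregation.** Add the stored derivatives over the cells of the query.
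- **Reconstruction.** Select one anchor at each level, interpolate the $k$ derivatives by a polynomial, and solve the polynomial score equation approximately.

**Example 3:** Take $v=1$ and $k=3$, and ignore polynomial factors common to all levels. The score is stored at $d^3$ anchors, the information matrix at $d^2$ anchors, and its derivative at $d$ anchors. Each level occupies $d^4$ numbers. The three selected anchors lie within $d^{-3}$, $d^{-2}$ and $d^{-1}$ of the MLE. The interpolation error is the product of these distances, $d^{-6}$. ■

The polynomial is the classical Abel–Goncharov interpolant [8], in its multivariate form [3]. We prove the estimate that we need.

**Lemma 4.1:** Let $Q$ be $\lambda$-regular in $W$. Suppose we are given points $z_j$ and symmetric $j$-linear maps $H_j$ with values in $\mathbb R^d$, such that

$$\|g_Q(z_j)\|\le\delta_j,\qquad\|H_j-\nabla^jg_Q(z_j)\|\le\eta\qquad(0\le j<k).\tag{5}$$

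Then a vector within $\varepsilon$ of $\hat\beta_Q$ can be computed in $O(k^2d^{k+1}\lambda^{-1}\ln(2/\varepsilon))$ operations.

*Proof:* We first build a polynomial that approximates $g=g_Q$ near $\hat\beta=\hat\beta_Q$, and then run gradient descent with it.

Put $P_k=0$, and for $j=k-1,\dots,0$ define

$$P_j(\beta)=P_{j+1}(\beta)+\frac1{j!}\big(H_j-\nabla^jP_{j+1}(z_j)\big)[\beta,\dots,\beta].$$

The term added at step $j$ does not change derivatives of order above $j$. Thus $P=P_0$ has degree below $k$, and $\nabla^jP(z_j)=H_j$ for every $j$. Building or evaluating $P$ takes $O(k^2d^k)$ operations.

Let $r_j=2\delta_j/\lambda$, and let $\mathcal B_j$ be the closed ball of radius $r_j$ about $\hat\beta$. By (4),

$$r_0\le\dots\le r_{k-1}<r_*,\qquad 2k\sqrt d\,r_j\le d^{-(k-j)/v}.$$

Lemma 3.2 gives $z_j\in\mathcal B_j$. Put $\mathcal B_k=\mathbb R^d$ and $e_j=\sup_{\mathcal B_j}\|\nabla^j(g-P)\|$. Then $e_k\le k!\,d^{(k+1)/2}$.

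The segment from $z_j$ to any point of $\mathcal B_j$ has length at most $2r_j\le1$ and lies in $\mathcal B_{j+1}$. Integrating along it gives $e_j\le\eta+2r_je_{j+1}$. Using $k!\le k^k$, (2) and (4), we obtain

$$e_0\le k\eta+\sqrt d\prod_{j<k}\big(2k\sqrt d\,r_j\big)\le\frac{\lambda\varepsilon}6+\sqrt d\;d^{-k(k+1)/(2v)}\le\frac{\lambda\varepsilon}4.\tag{6}$$

If $r_0\le\varepsilon$, return $z_0$. Otherwise, start at $z_0$ and iterate $\beta^+=\beta-P(\beta)/d$. For $\beta\in\mathcal B_0$, we have $g(\beta)=\bar A(\beta-\hat\beta)$, where $\bar A$ is the average of $\nabla g$ over the segment from $\hat\beta$ to $\beta$. This matrix is symmetric and satisfies $(\lambda/2)I\preceq\bar A\preceq dI$. With $\theta=\lambda/(2d)$, inequality (6) gives

$$\|\beta^+-\hat\beta\|\le(1-\theta)\|\beta-\hat\beta\|+\theta\varepsilon/2.$$

Since $\varepsilon<r_0\le1$, the iterates stay in $\mathcal B_0$. After $\lceil\theta^{-1}\ln(2/\varepsilon)\rceil$ steps, the error is at most $\varepsilon$. ■

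### B. Compressibility of logistic regression

The first theorem shows that, once a dictionary has been chosen, logistic regression is an algebraic measure in the sense of [9], up to error $\varepsilon$.

We use Haussler's packing theorem [13]. Let a family of sets have VC dimension at most $v$, let a probability measure be given, and let $0<\rho\le1$. The theorem states that a subfamily whose pairwise symmetric differences have measure greater than $\rho$ has at most $e(v+1)(2e/\rho)^v$ members.

**Theorem 4.1:** For every integer $v\ge1$ and every $\kappa\ge0$ there is a constant $C$ with the following property. Let $d\ge2$, $\alpha\ge1$ and

$$T=d^{\sqrt{2v\alpha}}(\alpha d)^C.$$

Every workload of VC dimension at most $v$ has a $(d^{-\alpha},d^{-\kappa})$-accurate cell scheme whose dictionary has at most $T$ bits. The summary of a cell consists of at most $T$ sums of integer-valued functions of its records, and occupies at most $T\log_2(N+2)$ bits. A query is answered in $T$ operations from the dictionary and the total of the summaries of its cells.

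*Proof:* We use a net of the workload to choose the anchors at each level. Take $W=\Gamma$, assume $N>0$, and give each cell probability proportional to its number of records.

For each $j<k$, choose a maximal subfamily of the workload whose pairwise symmetric differences have measure greater than $\delta_j/(8\sqrt d)$. Let $Z_j$ consist of the anchors $z(Q',\delta_j/8)$ of its members $Q'$. By maximality and (1), every query $Q$ has some $z\in Z_j$ with $\|g_Q(z)\|\le\delta_j/4$. The packing theorem gives

$$|Z_j|\le e(v+1)\big(160e\,kd^2/\lambda^2\big)^v\,d^{k-j}.\tag{7}$$

The dictionary lists the sets $Z_j$. For each $j$ and each $z\in Z_j$, take the entries of a record's contribution to $G(z)$ and to $\nabla^jG(z)$. Round them to the nearest multiple of $\zeta=\min(\eta,\delta_0/4)/d^k$, and divide by $\zeta$. These are the functions to be summed. Rounding preserves the symmetry of the arrays.

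The sums over $Q$ determine each $g_Q(z)$ within $\delta_0/4$ and each $\nabla^jg_Q(z)$ within $\eta$. The decoder chooses the $z_j\in Z_j$ whose computed score has the least norm. The true norm is then at most $\delta_j/4+2\delta_0/4\le\delta_j$. Thus (5) holds, and Lemma 4.1 gives the answer.

By (7), the number of functions is at most

$$\sum_{j<k}2|Z_j|\,d^{j+1}\le2ke(v+1)\big(160e\,kd^2/\lambda^2\big)^v\,d^{k+1}.$$

Each function value and each anchor coordinate takes $O(k\log(kd)+\log(1/(\lambda\varepsilon)))$ bits. Summation adds $O(\log(N+2))$ bits. The stated bounds now follow from (3). ■

The proof does not use the grid structure. It applies equally to records selected by halfspaces or balls in a fixed number of real-valued attributes. Any exact index for `sum()` over such a workload can be used for the aggregation step.

### C. Range queries at all scales

Theorem 4.1 has two shortcomings for ranges. Regularity in $\Gamma$ excludes small ranges. Also, ranges have VC dimension up to $2D$, which gives the exponent $\sqrt{4D\alpha}$.

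We remove the first shortcoming by working in windows of every size. We remove the second with prefix sums [14]. A prefix sum is read only by ranges that have a corner at its position, and those ranges have only $D$ free endpoints.

**Theorem 4.2:** For every $D\ge1$ and $\kappa\ge0$ there is a constant $C$ with the following property. Let $d\ge2$, $\alpha\ge1$ and

$$T=d^{\sqrt{2D\alpha}}(\alpha d)^C.$$

For every $D$-dimensional grid there is a $(d^{-\alpha},d^{-\kappa})$-accurate range structure with $T$ bits per cell and query time at most $T$. It can be built in $O((N+K)\,T^4\log^D(2K))$ operations.

*Proof:* Use the parameters (2) and (4) with $v=D$. We store enough rounded prefix sums to supply (5) for every range, and then count them.

*Windows.* In dimension $t$, the intervals of level $l\ge0$, for $2^l<2K_t$, are the nonempty sets $[i2^l,(i+2)2^l)\cap[0,K_t)$ with $i\ge0$. There are at most $3K_t/2^l$ of them. A window is a product of one such interval from each dimension.

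Given a range $Q$, take in each dimension the least $l_t$ with $2^{l_t}\ge\ell_t$, and take $i=\lfloor a_t/2^{l_t}\rfloor$. Since $2^{l_t}<2\ell_t$, the resulting window satisfies $Q\subseteq W\subseteq Q^+$. Hence a range that is $\lambda$-regular in $Q^+$ is $\lambda$-regular in $W$. We build a separate table for each window with $n=N(W)>0$.

*Rounding.* Let $c$ run over the integer positions from the left endpoint to the right endpoint of $W$ in dimension $t$. Let $F_t(c)$ be the fraction of the records of $W$ whose cell has $t$th coordinate below $c$. For a positive integer $q$, call $c$ a **$q$-mark** if it is the least position with its value of $\lfloor qF_t(c)\rfloor$. There are at most $\min(q+1,2^{l_t+1}+1)$ such marks.

Let $R_q(Q)$ be the box, possibly empty, obtained by moving each endpoint of $Q$ down to the nearest $q$-mark. Each move crosses fewer than $n/q$ records, so

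$$N(Q\triangle R_q(Q))\le2Dn/q.\tag{8}$$

Put $q_j=\lceil8D\sqrt d/\delta_j\rceil$ and $q^\circ=\max(q_0,\lceil4D\,k!\,d^k/\eta\rceil)$. For a query $Q$, define

$$Q^\circ=R_{q^\circ}(Q),\qquad Q_j=R_{q_j}(Q^\circ),\qquad z_j=z(Q_j,\delta_j/2).$$

By (1) and (8),

$$\|g_Q(z_j)\|\le\frac{\delta_j}2+\frac{\delta_j}4+\frac{\delta_0}4\le\delta_j,\qquad\|\nabla^jg_Q(z_j)-\nabla^jg_{Q^\circ}(z_j)\|\le\frac\eta2.\tag{9}$$

*The table.* We store the lists of $q^\circ$-marks and $q_j$-marks. For a vector $\mathbf c$ of positions, let $W_{<\mathbf c}$ be the set of cells of $W$ that lie below $\mathbf c$ in every coordinate. The type $\omega\in\{0,1\}^D$ of a corner of a box records which of its coordinates are upper endpoints.

A table entry is indexed by a level $j$, a type $\omega$, a vector $\mathbf c$ of $q^\circ$-marks, and a vector $\mathbf c'$ of $q_j$-marks. The index determines a box $B$. Its corner of type $\omega$ is $\mathbf c$ rounded down to $q_j$-marks, and its opposite corner is $\mathbf c'$. If the endpoints are out of order, $B$ is empty. The entry contains the anchor $z=z(B,\delta_j/2)$ and the array $\nabla^jg_{W_{<\mathbf c}}(z)$, rounded to multiples of $\eta/(2^{D+1}d^k)$.

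*Queries.* Let $\mathbf c^\omega$ be the corners of $Q^\circ$. Inclusion and exclusion gives

$$g_{Q^\circ}=\sum_\omega(-1)^{D-|\omega|}\,g_{W_{<\mathbf c^\omega}}.$$

For each $j$ and $\omega$, read the entry in which $\mathbf c=\mathbf c^\omega$ and $\mathbf c'$ is the corner of $Q_j$ of the opposite type. For fixed $j$, all $2^D$ entries have $B=Q_j$, so they share the anchor $z_j$. Their signed sum $H_j$ is within $\eta/2$ of $\nabla^jg_{Q^\circ}(z_j)$. Together with (9), this gives (5), and Lemma 4.1 gives the answer. The rounded endpoints are found by binary search in $O(k\log q^\circ)$ operations.

*Storage.* We have $q_j+1\le82Dkd^2\lambda^{-2}d^{(k-j)/D}$. Hence the entries belonging to one vector $\mathbf c$ contain at most

$$\sum_{j<k}2^D(q_j+1)^D\cdot2d^{j+1}\le2k\big(164Dkd^2/\lambda^2\big)^D\,d^{k+1}\tag{10}$$

numbers, each of $(\alpha d)^{O(1)}$ bits. A mark in an interval of level $l$ takes $l+2$ bits. In each dimension,

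$$\sum_{l\ge0}\frac{3K_t}{2^l}\,(l+2)\min(q^\circ+1,\,2^{l+1}+1)=O(K_t\log^2q^\circ).$$

Multiplying over $t$ shows that there are $O(K\log^{2D}q^\circ)$ pairs $(W,\mathbf c)$, and that all lists of marks occupy $O(kK\log^{2D}q^\circ)$ bits.

These counts allow us to pad all windows with the same levels $(l_1,\dots,l_D)$ to the same length. A directory of $O(\log^D(2K))$ offsets then locates any window, and it adds $O(\log T)$ bits per cell. Since $\log q^\circ\le(\alpha d)^{O(1)}$, inequalities (3) and (10) give the storage and query bounds.

*Construction.* At level $j$, a window has at most $(q_j+1)^{2D}$ boxes $B$. For each box, Lemma 3.3 finds the anchor in $O(nd^2/\delta_j^2)$ operations. A prefix-sum pass then finds the arrays for all $\mathbf c$ in $O((n+|W|)k^2d^k)$ operations. For large enough $C$, the total for the window is $O((n+|W|)T^4)$. Each cell lies in $O(\log^D(2K))$ windows, which gives the construction time. ■

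### D. Extension to multi-valued response variables

The proofs in this section use four properties of the loss of one record. It is convex, it is nonnegative, it is at most $1$ at the origin, and its partial derivatives of order $j+1$ are bounded by $j!$ for all $j\ge0$. Theorems 4.1 and 4.2 hold for every loss with these properties. The construction time then also includes the cost of evaluating the derivatives.

The multinomial logit model with $r$ classes is an example, with $d$ equal to the total number of coefficients. When the linear predictors have imaginary parts at most $1$ in absolute value, each class probability has modulus at most $1/\cos1<2$. Cauchy's estimate bounds its partial derivatives of order $j$ by $2\,j!$. Dividing the loss by $\max(2,\ln r)$ gives all four properties. Regularity is then measured for the rescaled loss.

## V. LOWER BOUNDS

We construct many cubes such that any two require different answers to some query. Each cell contains a *payload*, which hides bits in a high derivative of its score. It also contains a *steering block*, which moves the MLE to a point where one chosen bit can be detected.

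### A. Payloads and steering blocks

Let $p\le d/8$ be a positive odd integer, and let $J$ be a set of size $p$. Put

$$m=\lfloor(d-1)/p\rfloor,\qquad M=(m-2)^p,\qquad\Theta=4(p+1)^2.$$

Since $m-2\ge d/p-3\ge d/(2p)$,

$$(d/(2p))^p\le M\le(d/p)^p.\tag{11}$$

Give $pm+1$ of the $d$ coordinates the names $0$ and $(f,i)$, where $f\in J$ and $0\le i<m$. Write $\mathbf e_u$ for the unit vector of coordinate $u$. A **word** is an element $w$ of $\{1,\dots,m-2\}^J$, so there are $M$ words. For $U\subseteq J$, let

$$\mathbf x_{w,U}=\mathbf e_0+\sum_{f\in U}\mathbf e_{(f,w_f)}.$$

The **payload** with bits $s=(s_w)\in\{0,1\}^M$ consists of the $2^{p-1}M$ records $(\mathbf x_{w,U},0)$ with $|U|\equiv s_w\pmod2$.

Fix $0<\tau\le1$ with $1/\tau$ an integer, and put $R=10\cdot2^pMd/\tau$. The **steering block** with parameter $\Delta\in\{-1,0,1\}^d$ contains, for each coordinate $u$, exactly $2R\Theta$ records with $\mathbf x=\mathbf e_u$. Of these, $R(\Theta+\Delta_u)$ have $y=1$.

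Every base cell below consists of one payload and one steering block. All explanatory variables are binary, and all cells have the same size $n_0\le4R\Theta d$. For a nonempty set $Q$ of cells, let $\bar\Delta$ be the average of their steering parameters.

**Lemma 5.1:** (a) Every nonempty set $Q$ of cells has a unique MLE, and $A_Q(\hat\beta_Q)\succeq\frac{N(Q)}{11d}I$.

(b) Let $w$ be a word. Suppose that, for every $f\in J$, we have $\bar\Delta_{(f,w_f)}=\tau_f\ge\tau$ and $\bar\Delta_{(f,i)}=0$ for $i\ne w_f$. Change the payload of one cell of $Q$ in any way that flips its bit $s_w$. Then the MLE of $Q$ moves by at least

$$\frac1{7d\,N(Q)}\prod_{f\in J}\frac{\tau_f}{\Theta}.$$

*Proof:* We locate the MLE using the steering records, and then show that the word $w$ dominates the change in the score.

Both labels occur with each $\mathbf e_u$, so $L_Q$ is strictly convex and coercive. Let $\beta$ be its minimizer, and put $\rho_u=2\Theta(\mu(\beta_u)-\frac12)$. In coordinate $u$ of the equation $G_Q(\beta)=0$, the steering records contribute $|Q|R(\rho_u-\bar\Delta_u)$. The payloads contribute at most $|Q|2^{p-1}M$ in absolute value. Hence

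$$|\rho_u-\bar\Delta_u|\le\frac{\tau}{20d}.\tag{12}$$

In particular, $|\rho_u|\le3/2$ and $\mu(\beta_u)\in[\frac14,\frac34]$. On this interval, the derivative of $\mu^{-1}$ lies between $4$ and $16/3$. Therefore

$$\beta_u=\gamma_u\rho_u/\Theta\ \text{ with }2\le\gamma_u\le\tfrac83,\qquad|\beta_u|\le(p+1)^{-2}.\tag{13}$$

The steering records alone give $A_Q(\beta)\succeq\frac3{16}\cdot2R\Theta|Q|\,I\succeq\frac{3N(Q)}{32d}I$. This proves (a).

For (b), let $b_f=\beta_{(f,w_f)}$ and $b=\prod_fb_f$. By (12) and (13), $b_f\ge\tau_f/\Theta$, and $|\beta_{(f,i)}|\le b_f/(5d)$ for $i\ne w_f$. Since $pm\le d$,

$$\sum_{w'\ne w}\prod_f|\beta_{(f,w'_f)}|\le b\Big[\Big(1+\frac m{5d}\Big)^p-1\Big]\le b\,(e^{1/5}-1)\le\frac b4.\tag{14}$$

For any word $w'$, repeated use of the fundamental theorem of calculus gives

$$E_{w'}:=\sum_{U\subseteq J}(-1)^{p-|U|}\mu(\beta^T\mathbf x_{w',U})=\Big(\prod_f\beta_{(f,w'_f)}\Big)\int_{[0,1]^J}\mu^{(p)}\Big(\beta_0+\sum_f\theta_f\beta_{(f,w'_f)}\Big)\,d\theta.$$

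By (13), the argument of $\mu^{(p)}$ has absolute value at most $1/(p+1)$. By Lemma 3.1(b), the integral has absolute value between $2a/3$ and $4a/3$, where $a\ge1/9$.

Let $G'_Q$ and $\beta'$ be the score and the MLE after the change. Coordinate $0$ of $G'_Q(\beta)-G_Q(\beta)$ equals $\sum_{w'}\sigma_{w'}E_{w'}$, with $\sigma_{w'}\in\{-1,0,1\}$ and $\sigma_w\ne0$. Since $G_Q(\beta)=0$, inequality (14) gives

$$\|G'_Q(\beta)\|\ge\frac{2a}3\,b-\frac{4a}3\cdot\frac b4\ge\frac b{27}.$$

Finally, $G'_Q(\beta')=0$, and $G'_Q$ has Lipschitz constant at most $dN(Q)/4$ because $\mu'\le1/4$. Hence $\|\beta-\beta'\|\ge4b/(27dN(Q))$, which proves (b). ■

### B. Optimality for range queries

**Theorem 5.1:** Let $\varepsilon=d^{-\alpha}$ and $\Lambda=\sqrt{2D\alpha}$. Suppose that $16D\le\Lambda\le d/8$ and $\lambda\le1/(11\cdot7^Dd)$. Then there is a $D$-dimensional grid on which every $(\varepsilon,\lambda)$-accurate range structure needs at least

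$$2^{-D}\Big(\frac d{2\Lambda}\Big)^{\Lambda-16D}$$

bits per cell. This holds even for cubes with at most $\varepsilon^{-2}$ records, cells of equal size and binary explanatory variables, in which every range $Q$ is $\lambda$-regular in $Q^+$.

*Proof:* The upper corner of a range will select a payload. The digits of its lower corner will select one bit of that payload.

*Parameters.* In this proof, let $k=\lfloor\Lambda/D\rfloor-14\ge2$. Let $p$ be the odd member of $\{Dk-1,Dk\}$, so that $\Lambda-16D\le p\le\Lambda$. Let $J$ be any set of $p$ pairs $(t,j)$ with $1\le t\le D$ and $1\le j\le k$. Put $L=m^{k+1}$ and $\tau=1/(2L)$. The grid has side $2L$ in every dimension.

*Steering.* Write each integer $0\le a<L$ with $k+1$ digits in base $m$, most significant first. For integers $a\ge0$, define

$$\phi_{j,i}(a)=\begin{cases}\operatorname{dist}(a,\ m^{k+1-j}\mathbb Z)&\text{if }a<L\text{ and the }j\text{th digit of }a\text{ is }i,\\0&\text{otherwise.}\end{cases}$$

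The case in this definition changes only at multiples of $m^{k+1-j}$, where the distance is zero. So consecutive values of $\phi_{j,i}$ differ by at most $1$. Give the cell at position $\mathbf c$ the steering parameter

$$\Delta_{((t,j),i)}=\phi_{j,i}(c_t)-\phi_{j,i}(c_t+1)\qquad\text{for }(t,j)\in J,$$

and set its other entries to zero.

The $L^D$ cells in $[L,2L)^D$ receive arbitrary payloads. All other cells receive the payload with zero bits. This defines $2^{ML^D}$ cubes. Since $N(Q^+)\le7^DN(Q)$, Lemma 5.1(a) shows that every range in each of them is $\lambda$-regular in its neighborhood.

*Separating two cubes.* Take two different cubes of this family. Among the cells where they differ, choose $\mathbf c$ minimal in the coordinatewise order. Let $w$ be a word at which the two payloads of $\mathbf c$ differ.

Let $a_t<L$ have $j$th digit $w_{(t,j)}$ for $(t,j)\in J$, and let all its other digits be $1$. Consider the range

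$$Q=\prod_t[a_t,\ c_t+1).$$

By minimality, the two cubes differ within $Q$ only at $\mathbf c$. The steering parameters telescope, and $\phi_{j,i}(c_t+1)=0$, so

$$\bar\Delta_{((t,j),i)}=\frac{\phi_{j,i}(a_t)}{c_t+1-a_t}.$$

This is zero unless $i=w_{(t,j)}$. In that case $\phi_{j,i}(a_t)\ge m^{k-j}$, because digit $j+1$ of $a_t$ lies between $1$ and $m-2$. Hence $\tau_{(t,j)}\ge m^{-j-1}/2\ge\tau$. By Lemma 5.1(b), the two MLEs of $Q$ are at distance at least

$$\frac{(2m\Theta)^{-p}\,m^{-Dk(k+1)/2}}{7dN}.\tag{15}$$

*Estimating the distance.* We have $d\ge128$, $m\le d$, $2\Theta\le d^2$, $p\le Dk$ and $k\ge2$. These give

$$R=20\cdot2^pMdL\le d^{3Dk+3},\qquad n_0\le d^{3Dk+7}\le d^{7Dk},\qquad K\le d^{2Dk}.$$

Thus $N\le d^{9Dk}\le d^{9\Lambda}\le d^{\Lambda^2/D}=\varepsilon^{-2}$. Also, $(2m\Theta)^p\le d^{3Dk}$ and $14d<d^{Dk}$. Hence (15) is greater than

$$2\,d^{-Dk^2/2-14Dk}\ge2\,d^{-D(k+14)^2/2}\ge2\,d^{-\Lambda^2/(2D)}=2\varepsilon.$$

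No answer to $Q$ is valid for both cubes, so all $2^{ML^D}$ cubes have different encodings. Since $K=2^DL^D$, at least $2^{-D}M$ bits per cell are needed. The claim follows from (11). ■

Randomization saves at most a factor $O(\Lambda\log d)$ in this bound. Suppose each query is answered correctly with probability at least $2/3$. There are at most $K^2$ ranges. With $O(\log K)$ independent copies, the probability that every range is answered correctly by a strict majority of copies is therefore at least $1/2$. Some fixed choice of the random bits achieves this for half of the cubes above. Those cubes have distinct encodings, because two strict majorities intersect. Finally, $\log K=O(\Lambda\log d)$.

**Corollary 5.1:** Fix $D\ge1$ and $\kappa>1$. Let $S$ be the infimum of the numbers of bits per cell with which $(\varepsilon,d^{-\kappa})$-accurate range structures exist for all $D$-dimensional grids. Let $\varepsilon=d^{-\alpha}$ and $d\to\infty$.

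(a) For fixed $\alpha\ge128D$ and all sufficiently large $d$, the difference $|\log_dS-\sqrt{2D\alpha}|$ is bounded by a constant depending only on $D$ and $\kappa$.

(b) If $\alpha\to\infty$ and $\alpha=d^{o(1)}$, then

$$\ln S=(1+o(1))\sqrt{2D\,\ln d\,\ln(1/\varepsilon)}.$$

*Proof:* In both cases, the hypotheses of Theorem 5.1 eventually hold. Together with Theorem 4.2, it gives

$$(\Lambda-16D)\big(1-\log_d(2\Lambda)\big)-D\log_d2\ \le\ \log_dS\ \le\ \Lambda+C(1+\log_d\alpha).$$

Both statements follow, since $\Lambda\ln d=\sqrt{2D\ln d\,\ln(1/\varepsilon)}$. ■

The hard cubes have at most $\varepsilon^{-2}$ records. So in regime (b), accuracy $N^{-1/2}$ on cubes with at most $N$ records costs $\exp((1+o(1))\sqrt{D\ln d\,\ln N})$ bits per cell. This is smaller than every positive power of $N$, and larger than every polynomial in $d$ and $\log N$.

### C. Cell schemes and isolated compression

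**Theorem 5.2:** Let $v\ge1$ be an integer, $\varepsilon=d^{-\alpha}$ and $\Lambda=\sqrt{2v\alpha}$. Suppose that $16v\le\Lambda\le d/8$ and $\lambda\le1/(11\cdot7^vd)$. There is a workload of VC dimension at most $v$ for which the dictionary and the longest cell summary of every $(\varepsilon,\lambda)$-accurate cell scheme together have at least $(d/(2\Lambda))^{\Lambda-16v}$ bits. This holds for cubes with at most $\varepsilon^{-2}$ records.

*Proof:* Use the construction of Theorem 5.1 with $D=v$, but vary only the payload of the last cell $(2L-1,\dots,2L-1)$. The workload consists of the ranges $\prod_t[a_t,2L)$ with $0\le a_t<L$. Each holds at least $2^{-v}N$ records, so each is $\lambda$-regular in $\Gamma$ by Lemma 5.1(a).

Given $v+1$ cells, choose for each dimension a cell with least coordinate. A member of the workload that contains the chosen cells contains all $v+1$. Thus the VC dimension is at most $v$.

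The summaries of all cells except the last are determined by the dictionary. The proof of Theorem 5.1 separates any two of the $2^M$ cubes by a query in the workload. Hence the dictionary and the last summary together determine the payload, and they have at least $M$ bits. ■

So the exponent in Theorem 4.1 is optimal in the same two senses as in Corollary 5.1. The next theorem shows that the dictionary cannot be dropped.

**Theorem 5.3:** Let $p\le d/8$ be a positive odd integer, $\varepsilon\le(64pd)^{-p-5}$ and $\lambda\le1/(11d)$. Consider cubes with two cells, and the single query consisting of their union. Every $(\varepsilon,\lambda)$-accurate isolated scheme uses at least $(d/(2p))^p$ bits for the first cell, even if the decoder sees the raw records of the second.

*Proof:* Take $\tau=1/2$. The first cell has $\Delta=0$ and an arbitrary payload. Suppose two of its payloads receive the same summary, and let $w$ be a word where they differ. Give the second cell the zero payload and $\Delta=\sum_f\mathbf e_{(f,w_f)}$.

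By Lemma 5.1(a), the union is $\lambda$-regular in both cases. Part (b) applies with every $\tau_f=1/2$ and $N\le160\cdot2^pM\Theta d^2$. Using $\Theta\le16p^2\le d^2/4$ and (11), the two MLEs are at distance at least

$$\frac1{1120\,\Theta d^3(4\Theta)^pM}\ge\frac{(64pd)^{-p}}{280\,d^5}>2\varepsilon.$$

The decoder receives the same input in both cases, which is a contradiction. Thus the $2^M$ payloads have different summaries. ■

For fixed $\alpha\ge7$ and large $d$, take the largest odd $p\le\alpha-6$. The bound is then at least $d^{\alpha-8}$. If $\alpha\to\infty$ and $\alpha=d^{o(1)}$, one may take $p=(1-o(1))\alpha$, and the bound is $\varepsilon^{-1+o(1)}$. The same bounds hold for the memory of a deterministic one-scan algorithm, since its state after the first cell is an isolated summary.

## VI. DISCUSSION OF RELATED WORK

The problem comes from Xi, Lin, and Chen [19], as does the idea of aggregating derivatives of the score. Lin and Xi [17] extended their method to general estimating equations. Under a common model, these summaries are far smaller than ours.

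Gupta et al. [11] answer logistic regression range queries by averaging materialized models of chunks, with an analysis based on identically distributed data. Hasani et al. [12] reuse materialized models and coresets for OLAP predicates. Range structures for other summaries, such as heavy hitters, are studied in [1].

The closest deterministic method for arbitrary data is PASS-GLM, by Huggins, Adams, and Broderick [15]. It replaces the loss by one polynomial whose degree grows like $\ln(1/\varepsilon)$, and stores all moments up to that degree. It needs a bound on the linear predictors, but only one scan. For fixed $D$, our exponent is of the order of the square root of the exponent $\ln d\,\ln(1/\varepsilon)$ obtained in that way. Theorem 5.3 shows that no deterministic one-scan method can match it.

Munteanu et al. [18] and Dexter, Drineas, and Khanna [5] prove space lower bounds for approximating the logistic loss at every coefficient vector. Those bounds do not apply to a cube, which must only report minimizers for a known family of subsets of known data. Jenkinson Alvarez [2] shows that no continuous state of fixed dimension supports exact logistic regression, by appending records that steer the optimum. Theorem 5.3 is a quantitative argument of that kind. In Theorem 5.1 nothing can be appended, so all steering must already be present in the cube. This restriction is the source of the $k$ scales and of the square root. Kasiviswanathan, Rudelson, and Smith [16] recover hidden bits from released regression estimates in the context of privacy.

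The interpolation formula [3], [8], the packing theorem [13] and prefix sums [14] are classical. So is the use of even and odd subsets to match low-order moments. Doikov, Chayti, and Jaggi [6] update a Hessian only once per $d$ gradient steps, which is a two-level analogue in optimization of our anchor hierarchy. Giordano, Jordan, and Broderick [7] approximate reweighted estimators by high-order expansions at one point, and Gunn [10] sketches such expansions along random directions. To our knowledge, the use of a separate net for each derivative order in query answering, and the matching lower bounds, are new.

## VII. CONCLUSIONS

For bounded explanatory variables and well-conditioned queries, a logistic regression cube can be compressed offline without any homogeneity assumption. With $D$ fixed and accuracy $d^{-\alpha}$, range queries need about $d^{\sqrt{2D\alpha}}$ bits per cell, in the precise sense of Corollary 5.1. In the same regimes, deterministic compression of each cell in isolation needs an exponent at least linear in $\alpha$.

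These are complexity results, and we report no experiments. The polynomial factor in the upper bound has degree growing with $D$, and it would have to be reduced for practical use. The bounds are not claimed to match when $d$ is fixed and $\varepsilon\to0$. That regime, ill-conditioned ranges, and updates to the cube remain open.
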